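# Generic Rigidity in the Structural Causal Marginal Problem for Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural causal marginal problem asks which joint structural causal models (SCMs) are counterfactually consistent with given marginal SCMs. We solve it for real-valued variables when the marginals arise from common, generic, acyclic $C^1$ mechanisms with finite-dimensional noise, and every sink shares a dataset with every other variable. As joint model we admit any acyclic SCM with continuous mechanisms that satisfies a positivity condition, whatever its graph, noise or confounding. Every solution then has the original mechanisms, and only a statistical marginal problem for the noise remains. This gives necessary and sufficient graphical conditions for a family of datasets to guarantee uniqueness, with and without hidden confounding. In particular, under these assumptions and causal sufficiency, the bivariate SCMs linking one outcome to each of its direct and indirect causes determine the joint SCM. This includes the causal relations among causes that are never observed together.

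## 1 Introduction

Much of what is known about an outcome comes from studies of one cause at a time. Suppose that Ben's blood pressure $Z$ depends on the dose $X$ of a drug and on his salt intake $Y$. One group has built an SCM of $X$ and $Z$, which describes how individual dose–response curves are distributed in the population. Another group has done the same for $Y$ and $Z$. Nobody has recorded $X$ and $Y$ together. Ben would like to know what would have happened had he changed both. That depends on how the two interact, on whether the drug alters his appetite for salt, and on whether a hidden factor drives all three variables.

*Can the two bivariate models answer such questions?*

For distributions the answer is no. Two laws $P_{XZ}$ and $P_{YZ}$ that agree on $Z$ always have a joint extension (Vorob'ev, 1962), and usually many. Gresele et al. (2022) posed the corresponding question for SCMs.

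> **Structural causal marginal problem.** *Marginal SCMs are given on overlapping sets of variables. Which joint SCMs reproduce all of their counterfactuals?*

For two Boolean causes and a known graph, they showed that the solutions form a polytope and that merging can falsify a marginal SCM. They left continuous variables open. They also suggested that limiting the capacity of response functions might let small marginals constrain a large model.

We show that for continuous variables the constraint can be complete. Suppose the underlying noise has finite dimension, however large, and the mechanisms are generic. Then Ben's two bivariate SCMs have at most one causally sufficient merge that has continuous mechanisms and a positive density. The same holds for any number of causes, and the graph need not be known. As in the original problem, the inputs are marginal SCMs, which contain more information than marginal datasets.

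**Structure and contributions.** In §2 we define *regular* mechanisms and show that almost all mechanisms are regular. Our main results describe the space of solutions for regular mechanisms (§3.2) and characterise the families of datasets that guarantee uniqueness (§3.3). After an example (§3.4), we show that rank-preserving marginal SCMs can be falsified by merging, unlike their Boolean counterparts (§3.5). We then treat finitely many interventions and approximate marginals (§4), and discuss earlier work (§5) and implications (§6). Proofs are in the appendices.

## 2 Real-Valued Structural Causal Models

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,n\}$, $n\ge2$. We write $\mathrm{pa}(j)$ and $\mathrm{an}(j)$ for the parents and ancestors of $j$, with $j\notin\mathrm{an}(j)$. A *root* has no parents and a *sink* has no children.

A *smooth SCM* $(f,P)$ with graph $\mathcal G$ consists of structural equations (Pearl, 2009)
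$$V_j:=f_j(V_{\mathrm{pa}(j)},U_j),\qquad V_j\in\mathbb R,\quad U_j\in\mathbb R^{d_j},$$
with $C^1$ mechanisms $f_j$, and a law $P$ for $U=(U_1,\dots,U_n)\in\mathbb R^D$, where $D=\sum_jd_j$. At a root we take $d_j=1$ and $V_j:=U_j$. The law $P$ is arbitrary, so confounding is allowed. The model is *causally sufficient* if the $U_j$ are independent.

Let $V(u)$ be the solution for noise $u$, and $V^i(t,u)$ the solution under $do(V_i:=t)$. We call $t\mapsto V^i_j(t,u)$ a *response curve*. For $i\in\mathrm{an}(j)$, the input to $f_j$ under this intervention is
$$A^i_j(t,u):=\big(V^i_{\mathrm{pa}(j)}(t,u),\,u_j\big),\qquad\text{so that}\qquad V^i_j=f_j\circ A^i_j .$$
The map $A^i_j$ involves only the mechanisms of ancestors of $j$.

### 2.1 Regular Mechanisms

A finite family of pairs $(\alpha_e,\beta_e)$ is a *collision system* of $f_j$ if all its points are distinct and $f_j(\alpha_e)=f_j(\beta_e)$ for every $e$. Regularity excludes three kinds of collision system, each of which has more equations than unknowns. Put $N:=2D+3$.

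**Definition 1 (Regularity).** The mechanisms $f$, and every smooth SCM using them, are *regular* if the following hold for each non-root $j$ and all $i,k\in\mathrm{an}(j)$, possibly equal.

- **(R1)** For almost every $(s,t)\in\mathbb R^N\times\mathbb R^N$, no $u$ makes $\big(A^i_j(s_e,u),A^i_j(t_e,u)\big)_{e\le N}$ a collision system of $f_j$.
- **(R2)** For almost every $t\in\mathbb R^N$, no $u,u'$ make $\big(A^i_j(t_e,u),A^i_j(t_e,u')\big)_{e\le N}$ a collision system of $f_j$.
- **(R3)** Let $r\in\{2,3\}$. Let $s,t,u,u'$ be arrays indexed by $e\in\{1,\dots,N\}^r$, each constant along at least one of the $r$ axes. Then $\big(A^i_j(s_e,u_e),A^k_j(t_e,u'_e)\big)_e$ is not a collision system of $f_j$.

Regularity does not involve the noise law. It is generic, and it can be arranged without changing what experiments would show (proof in Appx. A).

**Proposition 1.**

*(a) Fix any $C^1$ mechanisms $f^0$. At each non-root put $f_j(a)=f^0_j(a)+e^{-|a|^2}p_j(a)$, where $p_j$ is a polynomial of degree at most $2N^3$. Then $f$ is regular for Lebesgue-almost all coefficients.*

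*(b) Let $(f,P)$ be causally sufficient. Suppose that at each non-root, $U_j$ is standard Gaussian with $d_j\ge2$, and $f_j$ is $C^\infty$ with $\nabla_{u_j}f_j$ nowhere zero. Then some regular $(\tilde f,P)$ has the same observational and interventional distributions.*

In (b), scalar noise can be padded with an unused coordinate.

## 3 The Marginal Problem for Real-Valued SCMs

### 3.1 Consistency and Admissible Joint Models

Two SCMs *agree on* $H\subseteq\{1,\dots,n\}$ if, for any finitely many interventions on subsets of $H$, they give the same joint law to the resulting values of $V_H$. The empty intervention is included. This is counterfactual consistency in the form enforced by Gresele et al. (2022, §3.1), who equate the laws of marginal response functions. We identify the *marginal SCM* on $H$ with these counterfactual laws. Two SCMs that agree on all variables are *equivalent*.

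The joint models we admit form a much larger class than the one in §2.

**Definition 2 (Positive SCM).** An SCM is *positive* if, for some ordering $\prec$ of the variables, it can be written as
$$V'_j:=g_j(V'_{\prec j},W,E_j),$$
where

1. $W,E_1,\dots,E_n$ are independent, with values in arbitrary standard Borel spaces;
2. each $g_j$ is measurable, and continuous in its first argument;
3. for almost every value of $W$, the conditional law of $V'$ has a strictly positive density on $\mathbb R^n$.

It is *causally sufficient* if the hidden confounder $W$ is constant.

The ordering need not be compatible with $\mathcal G$, and the noise may be infinite-dimensional. Condition 3 says that the confounder leaves each variable some randomness of its own.

### 3.2 The Space of Solutions

Let $\mathcal H$ be the family of variable sets, or *datasets*, on which marginal SCMs are given. We need one condition on it.

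> **(C1)** For every sink $z$ of $\mathcal G$ and every $i\ne z$, some $H\in\mathcal H$ contains both $i$ and $z$.

For a dataset $H$, let $S_H$ consist of the nodes $j$ that lie on a directed path from some $i\in H\setminus\{j\}$ to some $k\in H$, where $k=j$ is allowed. Put
$$B_H:=\big(H\cup\mathrm{pa}(S_H)\big)\setminus S_H,\qquad T_H(u):=\big(u_{S_H},\,V_{B_H}(u)\big).$$
Thus $T_H$ lists the noise of the mechanisms that transmit effects within $H$, together with the values of their other inputs and of the rest of $H$.

**Theorem 1 (Rigidity).** *Let $f$ be regular and let $\mathcal H$ satisfy (C1). For each $H\in\mathcal H$, let $P^H$ be any noise law. A positive SCM agrees with $(f,P^H)$ on $H$ for all $H\in\mathcal H$ if and only if it is equivalent to $(f,Q)$ for a law $Q$ such that*
$$T_H\text{ has the same law under }Q\text{ and }P^H\qquad\text{for all }H\in\mathcal H.\tag{1}$$

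The proof is in Appx. B. All solutions therefore have the same mechanisms, including those of variables that no dataset contains together with a parent. The only remaining freedom is in (1), which is a statistical marginal problem for the noise.

### 3.3 Which Datasets Guarantee Uniqueness?

We say that $\mathcal H$ *determines* an SCM $\mathcal M$ within a class if every member of the class that agrees with $\mathcal M$ on all $H\in\mathcal H$ is equivalent to $\mathcal M$. Confounding calls for a second condition.

> **(C2)** Some $H\in\mathcal H$ contains all sinks and an ancestor of every non-root.

**Theorem 2 (Graphical criteria).** *Fix $\mathcal G$ and $\mathcal H$. Consider the regular, positive, smooth SCMs with graph $\mathcal G$, with any finite noise dimensions.*

*(a) $\mathcal H$ determines each causally sufficient one, within the causally sufficient positive SCMs, if and only if (C1) holds.*

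*(b) $\mathcal H$ determines each of them, within all positive SCMs, if and only if (C1) and (C2) hold.*

The proof is in Appx. C. For a single outcome we obtain the following special case.

**Corollary 1.** *Let $\mathcal M$ be a regular, positive, smooth SCM whose only sink is $Z=V_n$.*

*(a) If $\mathcal M$ is causally sufficient, its $n-1$ marginals on $\{V_i,Z\}$ determine it within the causally sufficient positive SCMs.*

*(b) If $\mathcal G$ has a single root, or no edges among $V_1,\dots,V_{n-1}$, these marginals determine $\mathcal M$ within all positive SCMs, whatever the confounding.*

The criteria are easy to check. In Fig. 4 of Gresele et al. (2022), the root $V_1$ never appears with the sink $V_5$, so (C1) fails. Adding $V_5$ to their first dataset makes both conditions hold.

### 3.4 An Example with Two Causes

Let $Z:=f(X,Y,U)$ with roots $X,Y$, scalar $U$, and datasets $\{X,Z\}$ and $\{Y,Z\}$. For both datasets, $T_H$ is the whole noise vector $(X,Y,U)$. If $f$ is regular, marginals generated by two different noise laws therefore have no positive merge, even when they agree on $Z$. Marginals generated by the same law have at most one.

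The following sketch explains why. Let $h(x,y)$ be a response function of a candidate with the same graph. Each row $h(\cdot,y)$ must equal some $f(\cdot,y',u')$, and each column $h(x,\cdot)$ must equal some $f(x',\cdot,u'')$. Where a row crosses a column,
$$f(x,y',u')=f(x',y,u'').$$
An $m\times m$ grid gives $m^2$ such equations in $O(m)$ unknowns. A generic $f$ cannot satisfy them all by accident, so the arguments themselves must be equal. Then $y'=y$, $x'=x$, and all rows and columns share one noise value $u$. Hence $h=f(\cdot,\cdot,u)$.

A candidate with an edge $X\to Y$ could choose the crossing points to suit itself. The proof handles this with a third grid axis, along which the noise of $Z$ is resampled. Equality of the arguments also reveals how the parents of $Z$ respond to interventions, so the argument can be repeated further up the graph.

### 3.5 Rank-Preserving Marginal SCMs Can Be Falsified

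A common way to obtain an SCM from data is to assume rank preservation (Heckman et al., 1997; Wu et al., 2025). This gives $Z:=q_X(X,R)$, where $q_X(x,\cdot)$ is the quantile function of $Z$ given $X=x$, and $R$ is uniform and independent of $X$. For Boolean variables these are the SCMs of least counterfactual influence, and they can be merged whenever the data can (Gresele et al., 2022, §3.4). This fails for real variables.

Assume that all $q_X(x,\cdot)$ and $q_Y(y,\cdot)$ are increasing bijections from $(0,1)$ to $\mathbb R$. Put
$$F_x:=q_X(x,\cdot)\circ q_X(0,\cdot)^{-1},\qquad G_y:=q_Y(y,\cdot)\circ q_Y(0,\cdot)^{-1}.$$
Assume also that $F_x(z)$ and $G_y(z)$ are jointly $C^1$, and that $\partial_xF_x(z)|_{x=0}$ and $\partial_yG_y(z)|_{y=0}$ never vanish.

**Proposition 2.** *Under these assumptions, suppose the two rank-preserving SCMs are marginals of a causally sufficient positive SCM with graph $X\to Z\leftarrow Y$. Then $F_x\circ G_y=G_y\circ F_x$ for all $x,y$. Moreover, the joint model has the form $\psi(Z):=a(X)+b(Y)+U$ for a monotone bijection $\psi$ of $\mathbb R$.*

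The proof (Appx. D) does not use regularity, and the commutation condition involves only $P_{XZ}$ and $P_{YZ}$. For instance, let $Z:=X+Y+\sqrt{1+X^2}\,U$ with independent standard Gaussians. Then $F_x(z)=x+z\sqrt{1+x^2/2}$ and $G_y(z)=z+y$, which do not commute. Each rank-preserving model fits its own dataset exactly, but the pair is refuted.

## 4 Limitations and Extensions

**Regularity and positivity.** Neither assumption can be dropped. With independent standard Gaussians, the positive models $Z:=XY+U$ and $Z:=-XY+U$ have the same marginals on $\{X,Z\}$ and $\{Y,Z\}$. More generally, additive-noise models need not be regular, and our theorems then say nothing about them.

Without positivity, any model from §3.4 has a rival with the same two marginals. Let $W$ have the law of $(X,Y,U)$ and set
$$X:=W_1,\qquad Y:=W_2,\qquad Z:=f(X,Y,W_3)+(X-W_1)(Y-W_2).$$

**Scope of the criteria.** Theorem 2 concerns guarantees that depend only on $\mathcal G$ and $\mathcal H$. When a condition fails, our counterexamples have positive measure in one of the families of Proposition 1(a). Other models might still be determined.

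**Finitely many interventions per unit.** A marginal SCM specifies entire response curves. For bivariate datasets, boundedly many points per curve suffice.

**Proposition 3.** *Let $\mathcal M$ be regular, $\mathcal M'$ positive, and $i\ne k$. Suppose that $V_i$ and the values of $V_k$ under any $nN+1$ interventions on $V_i$ have the same joint law in both models, and likewise with $i$ and $k$ exchanged. Then the models agree on $\{i,k\}$.*

These laws are observable when units can be exposed repeatedly while their noise stays fixed.

**Approximate marginals.** Under uniform bounds on the candidates, nearly correct marginals force a nearly correct joint model. We do not obtain a rate.

**Proposition 4.** *Let $\mathcal M$ be regular, positive and causally sufficient, and let (C1) hold. Let $\mathcal M_1,\mathcal M_2,\dots$ be causally sufficient positive SCMs. Suppose their mechanisms have a common Lipschitz constant in the first argument, and their observational densities lie between two fixed positive continuous functions. If their counterfactual laws on each $H\in\mathcal H$ converge weakly to those of $\mathcal M$, then so do their counterfactual laws on all variables.*

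Both propositions are proved in Appx. E.

## 5 Related Work

The problem and its notion of consistency are due to Gresele et al. (2022). Sani et al. (2023) use them to bound probabilities of causation for discrete variables. The idea that causal marginals can determine a joint model when statistical marginals cannot goes back to Janzing (2018). Jahn and Janzing (2026) extend a complete list of linear bivariate causal statements to a multivariate linear model. In contrast, Corollary 1 uses only $n-1$ pairs and imposes no functional form on the joint model.

At the interventional level, Russo and Somers (2026) show that single-cause marginals leave the joint kernel of a collider undetermined. Garrido Mejia et al. (2024) estimate joint interventional distributions from marginal data, and Guo et al. (2024) study prediction from variables not observed together. Saengkyongam and Silva (2020) and Kekić et al. (2025) identify joint effects from single-variable interventions. They assume additive Gaussian noise and an additive outcome mechanism, respectively, and observe the treatments jointly.

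Several of our tools come from other fields. Genericity through polynomial perturbations follows Sauer et al. (1991). Lemma 1(b) adapts the principle that finitely many generic measurements identify a finite-dimensional state (Takens, 1981; Aeyels, 1981; Sontag, 2002). Comparing row and column descriptions of a function is familiar from low-degree testing (Polishchuk and Spielman, 1994). The convexity step in Lemma 3 is the classical argument for finding complete partite hypergraphs (Erdős, 1964). Proposition 2 ends with a standard argument about commuting maps (cf. Aczél, 1966). Finally, Corollary 1 resembles the theorem of Linden et al. (2002) that almost every pure three-qubit state is determined, among all states, by its two-particle marginals.

## 6 Discussion

**Observable consequences of counterfactual assumptions.** Dawid (2000) objected that no experiment distinguishes interventionally equivalent SCMs. Gresele et al. (2022) showed that additional variables can refute some of them. Our results show that the choice among such models can also fix an observable joint distribution completely.

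To see this, apply Proposition 1(b) to the two models $Z:=\pm XY+U$. We obtain two regular joint models, and from each a pair of bivariate SCMs. No experiment confined to $\{X,Z\}$ or to $\{Y,Z\}$ distinguishes the pairs, if each unit is exposed once. Yet each pair has exactly one positive merge. One predicts $\mathbb E[XYZ]=1$ and the other $\mathbb E[XYZ]=-1$, so passive observation of all three variables decides between them.

**Concluding remarks.** For generic real-valued mechanisms and positive joint models, finite noise dimension is a strong enough capacity restriction for bivariate marginals to fix every mechanism. Counterfactual assumptions made separately about each cause therefore also commit the modeller to how the causes interact. Convergence rates, and systems mixing discrete and continuous variables, remain open.

## References

- Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.
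- Aeyels, D. (1981). Generic observability of differentiable systems. *SIAM J. Control Optim.* 19.
- Dawid, A. P. (2000). Causal inference without counterfactuals. *JASA* 95.
- Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2.
- Federer, H., Morse, A. P. (1943). Some properties of measurable functions. *Bull. AMS* 49.
- Garrido Mejia, S. H., Kirschbaum, E., Kekić, A., Schölkopf, B., Mastakouri, A. (2024). Estimating joint interventional distributions from marginal interventional data. arXiv:2409.01794.
- Gresele, L., von Kügelgen, J., Kübler, J. M., Kirschbaum, E., Schölkopf, B., Janzing, D. (2022). Causal inference through the structural causal marginal problem. *ICML*.
- Guo, S., Wildberger, J., Schölkopf, B. (2024). Out-of-variable generalization for discriminative models. *ICLR*.
- Heckman, J. J., Smith, J., Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.
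- Jahn, E., Janzing, D. (2026). Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278.
- Janzing, D. (2018). Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206.
- Kekić, A., Garrido Mejia, S. H., Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. *ICML*.
- Linden, N., Popescu, S., Wootters, W. K. (2002). Almost every pure state of three qubits is completely determined by its two-particle reduced density matrices. *Phys. Rev. Lett.* 89.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Polishchuk, A., Spielman, D. A. (1994). Nearly-linear size holographic proofs. *STOC*.
- Russo, F., Somers, M. (2026). Operationalising relative causal knowledge: backbone identifiability from private reports on a shared outcome. arXiv:2608.10664.
- Saengkyongam, S., Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*.
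- Sani, N., Mastakouri, A. A., Janzing, D. (2023). Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023.
- Sauer, T., Yorke, J. A., Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7.
- Wu, P., et al. (2025). Learning counterfactual outcomes under rank preservation. arXiv:2502.06398.

## A Proof of Proposition 1

Regularity consists of finitely many conditions, one for each choice of the nodes, of $r$ and of the constant axes. Each involves a $C^1$ map $(\tau,\xi)\mapsto(\alpha_e,\beta_e)_{e\le L}$ that does not depend on $f_j$. It requires that, for almost every $\tau$, no $\xi$ yields a collision system. In (R3), $\tau$ ranges over a single point of measure one. In all three cases $\dim\xi<L$, because
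$$D<N,\qquad 2D<N,\qquad (2D+2)N^{r-1}<N^r.$$
The set of $(f,\tau)$ for which some $\xi$ yields a collision system is a countable union of closed sets: bound $|\xi|$ from above and the distances between the points from below. Hence Fubini's theorem applies to it.

**Dimension count.** Let $h_c$, $c\in\mathbb R^m$, be a family of choices for $f_j$ that is jointly $C^1$ in $c$ and its argument. Suppose that
$$\Phi(\tau,\xi,c):=\big(h_c(\alpha_e)-h_c(\beta_e)\big)_{e\le L}$$
has surjective derivative in $c$ on some open set. For fixed $\tau$, its zeros in that set form a $C^1$ manifold of dimension $m+\dim\xi-L<m$. The projection of this manifold to $\mathbb R^m$ is null. By Fubini, for almost every $c$, almost no $\tau$ admits such a zero.

**Part (a).** Polynomials of degree at most $2N^3$ take arbitrary values at $2L\le2N^3$ distinct points. So the count applies to the coefficients of $p_j$ wherever the points are distinct, whatever the other mechanisms are. Fubini over the other coefficients proves (a).

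**Part (b).** We choose the $\tilde f_j$ in topological order. Let $\mathfrak X$ be the set of $C^\infty$ functions $h(v,u)$ such that $\nabla_uh$ is nowhere zero and $h(v,U_j)$ has the law of $f_j(v,U_j)$ for all $v$. Any such choice preserves the causal Markov kernel. The set $\mathfrak X$ is a nonempty $G_\delta$ in the Fréchet space $C^\infty$, so it is a Baire space.

Fix one of the conditions, an integer $\ell\ge1$, and a compact set $C$ of pairs $(\tau,\xi)$ at which the points are distinct. Let $\Theta(h)$ be the compact set of $\tau$ for which some $(\tau,\xi)\in C$ yields a collision system of $h$. Put
$$O:=\{h\in\mathfrak X:\Theta(h)\text{ has measure}<1/\ell\}.$$
This set is open, because any neighbourhood of $\Theta(h)$ contains $\Theta(h')$ for all $h'$ near $h$.

To show that $O$ is dense, fix $h\in\mathfrak X$ and let $\gamma(u)$ be the Gaussian density. For compactly supported smooth $\varphi(v,u)$ and indices $a\ne b$, consider the vector field
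$$\gamma^{-1}\big((\partial_{u_b}\varphi)\,\partial_{u_a}-(\partial_{u_a}\varphi)\,\partial_{u_b}\big).$$
Its flow fixes $v$ and preserves the Gaussian law of $u$. Since $\nabla_uh\ne0$, at any point there is such a field, supported arbitrarily close to that point, along which $h$ has nonzero derivative there.

By compactness, finitely many fields suffice to vary the $2L$ values of $h$ independently, to first order, at every element of $C$. Let $h_c\in\mathfrak X$ be $h$ composed with their flows for times $c_1,\dots,c_m$. The dimension count applies for small $c$ on a neighbourhood of $C$. Hence $h_c\in O$ for almost all small $c$, and $O$ is dense.

Finally, intersect the sets $O$ over all conditions, all $\ell$ and an exhausting sequence of sets $C$. By Baire's theorem the intersection is nonempty, and any member can serve as $\tilde f_j$. ∎

## B Proof of Theorem 1

Throughout, $f$ is regular. We use two facts repeatedly.

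- A continuous map from a compact metric space to a metric space has a Borel right inverse on its image (Federer and Morse, 1943). By exhaustion, a continuous map on $\mathbb R^D$ has a $\sigma$-compact image and a Borel right inverse on it. We call this inverse a *section*.
- If $\alpha_e\ne\beta_e$ and $f_j(\alpha_e)=f_j(\beta_e)$ for all $e$, and these common values are distinct, then the pairs form a collision system.

Consider a finite product of probability spaces. A random variable *omits* coordinate $l$ if it is almost surely a function of the other coordinates. Equivalently, it is almost surely unchanged when coordinate $l$ is resampled. A variable that omits several coordinates is a function of the remaining ones, as one sees by resampling them in turn. A variable is *diffuse in* $l$ if its conditional law given the other coordinates almost surely has no atoms.

We need three lemmas, which are proved in B.1–B.3.

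**Lemma 1 (Response curves).** *Let $i\in\mathrm{an}(k)$ and $u\in\mathbb R^D$.*

*(a) Every level set of $t\mapsto V^i_k(t,u)$ is Lebesgue null.*

*(b) For almost every $(t_1,\dots,t_{nN})$ the following holds for all $u'$. If $V^i_k(t_e,u)=V^i_k(t_e,u')$ for all $e$, then $A^i_j(\cdot,u)=A^i_j(\cdot,u')$ for every $j\ne i$ on a directed path from $i$ to $k$.*

**Lemma 2 (Visible noise).** *The models $(f,P)$ and $(f,Q)$ agree on $H$ if and only if $T_H$ has the same law under $P$ and $Q$.*

**Lemma 3 (Matching).** *Let $i,k\in\mathrm{an}(j)$, and let $J$ be a set of two or three coordinates of a product space. Let $s,t,\theta,\theta'$ be random variables, each of which omits some coordinate in $J$. Suppose that*
$$f_j\big(A^i_j(s,\theta)\big)=f_j\big(A^k_j(t,\theta')\big)$$
*almost surely, and that this value is diffuse in every coordinate in $J$. Then $A^i_j(s,\theta)=A^k_j(t,\theta')$ almost surely.*

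**Proof of Theorem 1.** Let $\mathcal M'$ be a positive SCM that agrees with $(f,P^H)$ on each $H$. We show that $\mathcal M'$ is equivalent to some $(f,Q)$. Lemma 2 then gives both (1) and the converse implication.

We work on the product space of $(W,E_1,\dots,E_n)$ and call $E_l$ coordinate $l$. Equalities between random variables hold almost surely. The conditional law of $V'_l$ given all coordinates except $l$ equals its conditional law given $(W,V'_{\prec l})$. By positivity this law is absolutely continuous. In particular, $V'_l$ is diffuse in $l$.

Ancestors always refer to $\mathcal G$. Call a node $j$ *good* if

- **(G1)** for each $i\in\mathrm{an}(j)$ there is a random $\theta^i\in\mathbb R^D$ that omits $i$ and satisfies $V'_j=V^i_j(V'_i,\theta^i)$;
- **(G2)** $V'_j$ omits every node $l\notin\mathrm{an}(j)\cup\{j\}$.

*Step 1: sinks are good.* Let $z$ be a sink and $i\ne z$. Let $\Gamma(t)$ be the value of $V'_z$ under $do(V_i:=t)$. This random curve is continuous, does not involve $E_i$, and satisfies $\Gamma(V'_i)=V'_z$.

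By (C1), its restriction to $\mathbb Q$ has the law of $(V^i_z(t,U))_{t\in\mathbb Q}$ under some $P^H$. So it lies almost surely in the image of $u\mapsto(V^i_z(t,u))_{t\in\mathbb Q}$. Applying a section gives a $\theta^i$ that omits $i$, and by continuity $\Gamma=V^i_z(\cdot,\theta^i)$. This proves (G1). If $i\notin\mathrm{an}(z)$, then $\Gamma$ is constant, so $V'_z=\Gamma(0)$ omits $i$. This proves (G2).

In Steps 2–4, $j$ is a good non-root.

*Step 2: all ancestors give the same input to $f_j$.* Let $i\in\mathrm{an}(j)$. Given the coordinates other than $i$, the vector $\theta^i$ is fixed and $V'_i$ has a density. By (G1) and Lemma 1(a), $V'_j$ is diffuse in $i$. So $V'_j$ does not omit $i$, which forces $i\prec j$. Therefore
$$V'_i\text{ omits }j\qquad\text{for all }i\in\mathrm{an}(j).\tag{2}$$

Put $A^i:=A^i_j(V'_i,\theta^i)$, so that $f_j(A^i)=V'_j$. For distinct $i,k\in\mathrm{an}(j)$, apply Lemma 3 with $J=\{i,k,j\}$. Its hypotheses hold because $V'_i$ and $V'_k$ omit $j$, $\theta^i$ omits $i$, $\theta^k$ omits $k$, and $V'_j$ is diffuse in all three. Thus all $A^i$ equal one random point $A$.

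For a parent $p$ of $j$, the $p$-coordinate of $A^p$ is $V'_p$. Hence
$$A=(V'_{\mathrm{pa}(j)},U'_j),\qquad\text{where }U'_j=\theta^i_j\text{ for all }i\in\mathrm{an}(j).\tag{3}$$
In particular, $U'_j$ omits every ancestor of $j$.

*Step 3: this input omits the non-ancestors.* Let $l\notin\mathrm{an}(j)\cup\{j\}$ and $p\in\mathrm{pa}(j)$. Add an independent copy of $E_l$ to the space, and mark by a tilde the variables evaluated with this copy in place of $E_l$. By (G2),
$$f_j\big(A^p_j(V'_p,\theta^p)\big)=V'_j=\tilde V'_j=f_j\big(A^p_j(\tilde V'_p,\tilde\theta^p)\big).$$
Here $V'_p$ and $\tilde V'_p$ omit $j$, while $\theta^p$ and $\tilde\theta^p$ omit $p$. Lemma 3 with $J=\{p,j\}$ gives $A=\tilde A$. So $A$ omits $l$. Together with Step 2, this shows that $U'_j$ is a function of $(W,E_j)$.

*Step 4: parents of $j$ are good.* Let $p\in\mathrm{pa}(j)$. Comparing the $p$-coordinate of $A^i$ with (3) gives
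$$V'_p=V^i_p(V'_i,\theta^i)\qquad\text{for all }i\in\mathrm{an}(j).\tag{4}$$
Since $\mathrm{an}(p)\subseteq\mathrm{an}(j)$, this proves (G1) for $p$. For (G2), let $l\notin\mathrm{an}(p)\cup\{p\}$.

- If $l=j$, use (2).
- If $l\in\mathrm{an}(j)$, then (4) reads $V'_p=V_p(\theta^l)$, which omits $l$.
- Otherwise $A$ omits $l$ by Step 3, and so does its coordinate $V'_p$.

*Step 5: the response functions coincide.* Every node is a sink or an ancestor of one, so every node is good. At a root put $U'_j:=V'_j$, which is a function of $(W,E_j)$ by (G2). For all $j$, the parents of $j$ precede $j$ in $\prec$, and
$$g_j(V'_{\prec j},W,E_j)=f_j\big(V'_{\mathrm{pa}(j)},U'_j(W,E_j)\big).$$
Given $(W,E_j)$, the vector $V'_{\prec j}$ has the same law as it has given $W$, and this law has full support. Both sides are continuous in that vector. Hence, almost surely,
$$g_j(v,W,E_j)=f_j(v_{\mathrm{pa}(j)},U'_j)\qquad\text{for all }v.$$
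So $\mathcal M'$ is equivalent to $(f,Q)$, where $Q$ is the law of $U'$. ∎

The proof also shows that **if $\mathcal M'$ is causally sufficient, then $Q$ is a product law**, since $U'_j$ is then a function of $E_j$.

### B.1 Proof of Lemma 1

(a) We use induction on $k$ in topological order. Some parent $p$ of $k$ is $i$ or a descendant of $i$. The $p$-coordinate of $A^i_k(t,u)$ is then either $t$ itself or a curve with null level sets. So for almost every $(s,t)\in\mathbb R^{2N}$, the $2N$ points in (R1) are distinct. If a level set $\Sigma$ had positive measure, almost every $(s,t)\in\Sigma^{2N}$ would give a collision system. This contradicts (R1).

(b) Let $S$ be the set of nodes $j$ in the statement. By (a) and (R2), almost every tuple has two properties for each $j\in S$. The values $V^i_j(t_e,u)$ are distinct, and no subtuple of length $N$ lies in the exceptional set of (R2).

Fix such a tuple, and a $u'$ satisfying the hypothesis. Call $e$ *bad for $j$* if $A^i_j(t_e,u)$ and $A^i_j(t_e,u')$ differ but have the same image under $f_j$. Any $N$ indices bad for $j$ would give a collision system. So at most $n(N-1)$ indices are bad for some $j\in S$, and some index $e$ is bad for none.

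At this $e$, equal values of a node in $S$ imply equal inputs, and so equal values of its parents. Going backwards from $k$ gives $A^i_j(t_e,u)=A^i_j(t_e,u')$ for all $j\in S$. Thus $u_S=u'_S$, and $u,u'$ give the same value to each parent of $S$ outside $S\cup\{i\}$. Such a parent is not a descendant of $i$, so its value does not depend on $t$. Going forwards through $S$ now gives the claim for all $t$. ∎

### B.2 Proof of Lemma 2

A node in $B_H$ has no ancestor in $H$, since otherwise it would belong to $S_H$. Under an intervention within $H$ it therefore keeps its value, unless it is itself a target. The nodes in $S_H$ are computed from these values, the imposed values and $u_{S_H}$. So every counterfactual on $H$ is a function of $T_H$, which proves one direction.

Conversely, let $\Psi(u)$ list $V_H(u)$ and all $V^i_k(t,u)$ with $i,k\in H$ and $t\in\mathbb Q$. Suppose $\Psi(u)=\Psi(u')$. Then the response curves agree for all $t$. Lemma 1(b) gives $u_{S_H}=u'_{S_H}$, and equal values for the parents of $S_H$ in $B_H\setminus H$. Hence $T_H(u)=T_H(u')$.

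It follows that $T_H=T_H\circ\sigma\circ\Psi$ for a section $\sigma$ of $\Psi$. The marginal SCM fixes the law of $\Psi$, and therefore the law of $T_H$. ∎

### B.3 Proof of Lemma 3

Suppose the two points differ with probability $\delta>0$. Let $r=|J|$. Draw $N$ independent copies of each coordinate in $J$ and one copy of every other coordinate. Each $e\in\{1,\dots,N\}^r$ selects one copy of each coordinate in $J$, and so defines a sample with the original law. Evaluating $s,t,\theta,\theta'$ at these samples gives four arrays, each almost surely constant along one axis.

If an event has probability $\pi$, then by Jensen's inequality it holds for all $N$ copies of one coordinate with probability at least $\pi^N$. Applying this $r$ times, the two points differ at every $e$ with probability at least $\delta^{N^r}>0$.

Their common values under $f_j$ are almost surely distinct. Indeed, let $e$ and $e'$ differ on axis $l$, and condition on everything except the copy of coordinate $l$ used by $e$. The value at $e'$ is then fixed, while the value at $e$ has no atoms.

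With positive probability we have therefore found a collision system of the kind excluded by (R3). ∎

## C Proof of Theorem 2

**Sufficiency.** Let $\mathcal M=(f,P)$. By Theorem 1, any positive solution is equivalent to some $(f,Q)$ satisfying (1) with $P^H=P$.

For (a), we show that each $u_j$ is a component of some $T_H$. If $j$ is a non-root, choose a parent $p$ and a sink $z$ that equals or descends from $j$. By (C1), some $H$ contains $p$ and $z$, and then $j\in S_H$. If $j$ is a root, (C1) places it in some $H$, and then $j\in B_H$. So $P$ and $Q$ give each $U_j$ the same law. Both are product laws, so $P=Q$.

For (b), take $H$ as in (C2). Then $S_H$ is the set of non-roots and $B_H$ is the set of roots. So $T_H$ lists all of $u$, and $P=Q$.

**Models for the converse.** Let $P$ be standard Gaussian. At non-roots take
$$f_j(a)=u_{j,1}+e^{-|a|^2}p_j(a),\qquad a=(v_{\mathrm{pa}(j)},u_j),$$
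with coefficients so small that $\partial f_j/\partial u_{j,1}\ge\frac12$ everywhere. Each $f_j$ is then an increasing diffeomorphism of $\mathbb R$ in $u_{j,1}$. So $\mathcal M=(f,P)$ is positive and causally sufficient. By Proposition 1(a), almost all of these models are regular. Fix a regular one.

**Necessity of (C1).** Take all $d_j=1$. Suppose the sink $z$ and a node $i\ne z$ share no dataset. We can write $U_i=\kappa(V)$, where $\kappa$ is a continuous function of $V_i$ and $V_{\mathrm{pa}(i)}$. Define $\mathcal M'$ by placing $z$ last and replacing $U_z$ in its equation by
$$E\cos\kappa(V)+E'\sin\kappa(V),$$
with fresh independent standard Gaussians $E,E'$.

Unless $V_i$ is intervened on, this expression equals $E\cos U_i+E'\sin U_i$. That variable is standard Gaussian and independent of $(U_j)_{j\ne z}$. So $\mathcal M'$ is positive and causally sufficient, and it agrees with $\mathcal M$ on every set not containing $i$. It also agrees with $\mathcal M$ on every set not containing the sink $z$.

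Now consider two interventions on all variables except $z$, with $\kappa=0$ and $\kappa=\pi$ respectively. In $\mathcal M$ the second outcome is a strictly increasing function of the first. In $\mathcal M'$ it is a strictly decreasing function of the first. So the models are not equivalent, and (C1) is necessary in both (a) and (b).

**Necessity of (C2).** Take $d_j=2$ at all non-roots. The map
$$u\mapsto y:=\big(V(u),\,(u_{j,2})_{j\text{ non-root}}\big)$$
is a $C^\infty$ diffeomorphism of $\mathbb R^D$. In these coordinates, $T_H$ is a function of $V_{S_H\cup B_H}$ and $(u_{j,2})_{j\in S_H}$.

If (C2) fails, each $T_H$ misses a coordinate of $y$. It misses $V_z$ when a sink $z$ is not in $H$, and it misses $u_{j,2}$ when a non-root $j$ has no ancestor in $H$.

Let $b\ne0$ be a compactly supported $C^\infty$ function on $\mathbb R$ with integral zero. Add $\varepsilon\prod_{c=1}^Db(y_c)$ to the smooth positive density of $y$. For small $\varepsilon>0$ the result is a probability density with the same marginals on all proper subsets of coordinates. In terms of $u$ it is a law $Q=(1+\varepsilon h)P\ne P$, where $h$ is smooth and compactly supported. By Lemma 2, $(f,Q)$ agrees with $\mathcal M$ on every $H\in\mathcal H$, but not on the set of all variables.

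It remains to show that $(f,Q)$ is positive. Fourier inversion and the angle addition formulas give
$$h(u)=\int\prod_{j=1}^na_j^\lambda(u_j)\,\mu(d\lambda),$$
with a finite positive measure $\mu$ and $|a_j^\lambda|\le\frac12$. Moreover, $1+\prod_ja_j$ is the average of $\prod_j(1+\sigma_ja_j)$ over the sign vectors $\sigma$ with $\prod_j\sigma_j=1$. For $\varepsilon\|\mu\|<1$, the identity
$$1+\varepsilon h=(1-\varepsilon\|\mu\|)+\varepsilon\int\Big(1+\prod_ja_j^\lambda\Big)\,\mu(d\lambda)$$
therefore exhibits $Q$ as a mixture of product laws, each with a positive density relative to $P$. Let $W$ be the mixture index. Given $W$, the $U_j$ are independent, so each can be generated from $W$ and its own independent $E_j$. Also given $W$, the vector $V$ has a positive density. Hence $(f,Q)$ is positive. ∎

## D Proof of Proposition 2

Let $h(x,y)$ be the random response function of $Z$ in the joint model. Agreement with the first marginal gives $h(x,Y)=F_x(h(0,Y))$ for all $x$, almost surely. Now $Y$ is independent of $h$ and has full support, and $h$ is continuous. So almost surely $h(x,y)=F_x(h(0,y))$ for all $x,y$. In the same way, $h(x,y)=G_y(h(x,0))$. With $Z_0:=h(0,0)$ we obtain
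$$h(x,y)=F_x(G_y(Z_0))=G_y(F_x(Z_0)).$$
The maps $F_x$ and $G_y$ are homeomorphisms, so positivity forces $Z_0$ to have full support. Hence they commute everywhere.

Put $\eta(z):=\partial_xF_x(z)|_{x=0}$ and $\psi(z):=\int_0^z d\zeta/\eta(\zeta)$. Differentiating the commutation relation at $x=0$ gives $\eta(G_y(z))=G_y'(z)\,\eta(z)$. So $(\psi\circ G_y)'=\psi'$, that is, $\psi\circ G_y=\psi+b(y)$ for some function $b$.

Here $b(0)=0$ and $b'(0)\ne0$, so the range of $b$ contains a neighbourhood of $0$. The interval $\psi(\mathbb R)$ is thus invariant under all small translations, and equals $\mathbb R$. The map $\psi\circ F_x\circ\psi^{-1}$ commutes with these translations, so it is itself a translation, by some $a(x)$. Therefore $\psi(h(x,y))=a(x)+b(y)+\psi(Z_0)$. ∎

## E Proofs of Propositions 3 and 4

**Proposition 3.** Write $\mathcal M=(f,P)$, and label the pair so that $k\notin\mathrm{an}(i)$. The response curve of $V_i$ to $V_k$ is constant in $\mathcal M$. By the hypothesis and continuity it is also constant in $\mathcal M'$, and in both models it equals $V_i$. All counterfactuals on the pair are therefore functions of $V_i$ and of the response curve $\Gamma$ of $V_k$ to $V_i$. If $i\notin\mathrm{an}(k)$, then $\Gamma$ is also constant in both models, and the claim follows.

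Otherwise, consider the set of $(u,\tau)\in\mathbb R^D\times\mathbb R^{nN}$ for which some $u'$ gives a different curve with the same values at $\tau$. This set is $\sigma$-compact. By Lemma 1(b) and Fubini, there is a $\tau$ such that $P$-almost no $u$ has $(u,\tau)$ in it. Let $\sigma$ be a section of $u\mapsto V^i_k(\tau,u)$. Then, for each $t$,
$$\Gamma(t)=V^i_k\big(t,\sigma(\Gamma(\tau))\big)$$
almost surely in $\mathcal M$. This identity involves $nN+1$ values of $\Gamma$, so it also holds in $\mathcal M'$. The common law of $(V_i,\Gamma(\tau))$ thus fixes the law of $(V_i,\Gamma)$ in both models. ∎

**Proposition 4.** It suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that all models use the same ordering. Each variable lies in some dataset, so the observational laws are tight.

Let $\Lambda$ be the Lipschitz constant. Then $|g_j(0,E_j)|\le|V'_j|+\Lambda|V'|$. By the Arzelà–Ascoli theorem, the laws of the random functions $g_j(\cdot,E_j)$ are tight for locally uniform convergence. Along a further subsequence they converge to the laws of independent continuous random functions. These define a causally sufficient SCM $\mathcal M'$.

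Every counterfactual is a continuous function of the response functions. So all counterfactual laws converge to those of $\mathcal M'$, and $\mathcal M'$ agrees with $\mathcal M$ on each $H\in\mathcal H$. The two density bounds pass to the limit, by testing against nonnegative compactly supported continuous functions. Hence $\mathcal M'$ is positive, and by Theorem 2(a) it is equivalent to $\mathcal M$. ∎
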